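# NEAR-OPTIMAL RANK-BASED SPARSITY ORDER ESTIMATION WITH WELL-CONDITIONED SENSING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study how large a sparsity order can be read from the rank of a matrix built from one noise-free compressed snapshot. Römer et al. characterized the $M\times N$ sensing matrices for which this works when the snapshot is cut into blocks, and observed that a larger range of orders costs coherence. We bound this cost for every linear map from the snapshot to a matrix of any size, requiring only that the rank be proportional to the order for all orders up to $K$. For unit-norm tight frames with $2K-1\le M<N$, the coherence is at least $K(N-M)/(M(N-K))$. A partial Fourier matrix achieves the same expression with $2K-1$ in place of $K$, up to an additive $O(\sqrt{\log N/M})$. For well-conditioned unit-norm matrices that also have the restricted isometry property of order $K$, with $N\ge K^{3/2}$, the least number of measurements is $K^{3/2}$ up to constant factors and factors logarithmic in $N/K^{3/2}$. A block Hankel arrangement achieves this. Finally, if $M\ge3$ and $N\ge4M^2$, almost no sensing matrix admits such a map even for $K=2$.

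## 1. INTRODUCTION

Compressed Sensing (CS) recovers a sparse vector from a small number of linear measurements [1]. Its standard guarantees ask for a sensing matrix with low coherence or with the restricted isometry property [2], and they hold up to a certain sparsity order. When the order is unknown, it is useful to obtain it from the measurements before recovery starts. One then wants a single sensing matrix that is good for both tasks.

Römer et al. [3] cut one snapshot of length $M$ into blocks and use these as the columns of a matrix. They show that its rank equals the sparsity order exactly when the sensing matrix is a Khatri-Rao product with suitable Kruskal ranks. Disjoint blocks reach orders up to $\sqrt M$. Overlapping blocks that advance by $p$ samples reach orders up to $(M+p)/(p+1)$, but one factor must then be a Vandermonde matrix. Semper et al. [4] give more rigorous versions of these theorems and optimize the Vandermonde factor. Both papers describe a trade-off between the range of orders and the coherence.

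Other estimators target a soft measure of sparsity [5] or use sparse random matrices [6, 7]. The recent work [7] still names high coherence as a drawback of the rank approach. In coding theory, the corresponding extreme case $M=2K-1$ is known to lead to Reed-Solomon codes [8]. We are not aware of a result that separates the unavoidable part of the trade-off from the part caused by cutting the snapshot into blocks.

In this paper we allow every linear arrangement of the snapshot whose rank is proportional to the order, and we treat both directions of the theorems in [3].

- **Sufficiency.** A subfamily of the same sensing matrices reaches orders up to $(M+p)/(2\sqrt p)$ under a different arrangement, when $p$ is a square and $M/p$ is an odd integer (Theorem 1).
- **Necessity.** Under any such arrangement, a range $K$ forces the row space of the sensing matrix to contain a vector whose numerical sparsity is at most $MN/K^2$ (Theorem 2).
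- **Trade-off.** For tight frames with $N\ge2M$ and $\sqrt{M\log N}\le K\le(M+1)/2$, the best coherence is of order $K/M$ (Theorem 3). For well-conditioned matrices with $N\ge K^{3/2}$, a range and an isometry order both equal to $K$ cost $K^{3/2}$ measurements, up to logarithms (Theorem 4). The block arrangements need order $K^2$, at least when $N\ge1000M$ and $p$ divides $M$ (Proposition 1).

The factorization behind Theorem 1 is known from tensor decompositions with a Vandermonde factor [9], and its genericity argument goes back to [10]. The main new step is the converse. It uses the norm minimization of Kempf and Ness [11], as in operator scaling [12]. Scaling has been used to bound ranks in other problems [13, 14], and the limits of linear maps into matrices have been studied for tensor rank [15].

Section 2 gives the design and the necessary condition, and Section 3 derives the trade-offs. Section 4 discusses the parameters, unstructured matrices, and the scope of the results. Section 5 contains a numerical example and Section 6 concludes.

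## 2. PROPOSED DESIGN

Consider the observation

$$y=\Phi s,\qquad \Phi=[\varphi_1,\dots,\varphi_N]\in\mathbb C^{M\times N}, \tag{1}$$

and let $\|s\|_0$ denote the number of non-zero entries of $s$. We work under the following assumptions.

- (A1) The vector $s$ is sparse in the standard basis, and we are free to choose $\Phi$.
- (A2) There is no noise, as in the theorems of [3].
- (A3) The order is read from the rank of $\mathcal Y(y)$. The *arrangement* $\mathcal Y:\mathbb C^M\to\mathbb C^{m\times B}$ is any complex-linear map, and $m$ and $B$ are unrestricted.

For $1\le K\le N$, we say that $\Phi$ *reveals orders up to $K$* if there are an arrangement and an integer $r\ge1$ such that

$$\operatorname{rank}\mathcal Y(\Phi s)=r\,\|s\|_0\qquad\text{whenever }\|s\|_0\le K. \tag{2}$$

This property survives rescaling the columns by non-zero numbers. It also survives deleting columns, as long as $K$ of them remain. In [3, 4], $r=1$ and the columns of $\mathcal Y(y)$ are blocks of $y$. Our converses cover every $r$, while the designs that match them use $r=1$.

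We begin with the design. Write $c_J(z)=[1,z,\dots,z^{J-1}]^T$. For integers $L,q\ge1$, let

$$\varphi_n=c_{2L-1}(z_n)\otimes u_n\otimes v_n,\qquad z_n\in\mathbb C,\quad u_n,v_n\in\mathbb C^q, \tag{3}$$

so that $M=(2L-1)q^2$. Split $y$ into $2L-1$ consecutive pieces and reshape them, row by row, into $q\times q$ matrices $Y^{(0)},\dots,Y^{(2L-2)}$. We use the block Hankel arrangement

$$\mathcal Y(y)=\big[Y^{(i+j)}\big]_{i,j=0}^{L-1}\in\mathbb C^{Lq\times Lq}. \tag{4}$$

**Theorem 1.** *Let $N\ge Lq$ and $p=q^2$. For almost every choice of the parameters in (3), the arrangement (4) satisfies (2) with $r=1$ and*

$$K=Lq=\frac{M+p}{2\sqrt p}.$$

*Proof:* Since $Y^{(j)}=\sum_ns_nz_n^ju_nv_n^T$, we have $\mathcal Y(\Phi s)=U\operatorname{diag}(s)V^T$. The columns of $U$ and $V$ are $c_L(z_n)\otimes u_n$ and $c_L(z_n)\otimes v_n$.

The determinant of any $Lq$ columns of $U$ is a polynomial in the parameters. It is non-zero when the pairs $(z_n,u_n)$ run through all combinations of $L$ distinct nodes and the $q$ standard basis vectors. The same holds for $V$. Hence, for almost all parameters, any $Lq$ columns of either matrix are independent. Restricting the factorization to the support of $s$ proves the claim. $\square$

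Note that (3) is a Khatri-Rao product $C\diamond\Phi_0$ in which $C$ is Vandermonde and $\Phi_0$ has $p$ rows. It therefore has the form required in [3, Theorem 2]. Factoring $\Phi_0$ and using (4) enlarges the range by at least $(p+1)/(2\sqrt p)$. The case $q=1$ is maximal overlap, and $L=1$ is the square arrangement without overlap.

We now ask what structure is necessary when the arrangement is arbitrary.

**Theorem 2.** *Let $\Phi\in\mathbb C^{M\times N}$ reveal orders up to $K$. Then there is a non-zero positive semidefinite matrix $H\in\mathbb C^{N\times N}$ with $\ker\Phi\subseteq\ker H$ and*

$$\Big(\sum_{k=1}^N|H_{nk}|\Big)^2\le\frac N{K^2}\,H_{nn}\operatorname{tr}H\qquad\text{for all }n. \tag{5}$$

*In particular, the row space of $\Phi$ contains a vector $h\ne0$ with*

$$\frac{\|h\|_1^2}{\|h\|_2^2}\le\frac{MN}{K^2}. \tag{6}$$

*Proof:* We first replace the arrangement by a balanced one. Put $D=Kr$ and fix $s^0$ with $\operatorname{rank}\mathcal Y(\Phi s^0)\ge D$. Let $\mathcal X$ be the set of tuples $(X_1,\dots,X_N)$ of $D\times D$ matrices such that

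1. $\operatorname{rank}X_n\le r$ for all $n$;
2. $\sum_ns_nX_n=0$ whenever $\Phi s=0$;
3. $|\det\sum_ns_n^0X_n|=1$.

This set is closed. To see that it is non-empty, select $D$ rows and $D$ columns on which $\mathcal Y(\Phi s^0)$ is invertible. The corresponding submatrices of the $\mathcal Y(\varphi_n)$, times a common scalar, form an element of $\mathcal X$.

The sum of nuclear norms $\sum_n\|X_n\|_*$ therefore attains its minimum on $\mathcal X$. Fix a minimizer, which is non-zero by condition 3. Put $t_n=\|X_n\|_*$. The singular value decomposition gives

$$X_n=P_nQ_n^H,\qquad \|P_n\|_F^2=\|Q_n\|_F^2=t_n.$$

Let $T$ be Hermitian with trace zero and let $\tau$ be real. Then $(e^{\tau T}X_n)_n\in\mathcal X$, so

$$\sum_nt_n\le\sum_n\|e^{\tau T}P_nQ_n^H\|_*\le\frac12\operatorname{tr}\Big(e^{2\tau T}\sum_nP_nP_n^H\Big)+\frac12\sum_nt_n.$$

Equality holds at $\tau=0$. Differentiating the right-hand side there gives $\operatorname{tr}(T\sum_nP_nP_n^H)=0$. Since $T$ is arbitrary, $\sum_nP_nP_n^H$ is a multiple of the identity. Multiplying from the right gives the same conclusion for $\sum_nQ_nQ_n^H$.

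The two sums have equal traces. After a common rescaling, which preserves conditions 1 and 2, we thus have

$$\sum_nP_nP_n^H=\sum_nQ_nQ_n^H=I_D,\qquad\sum_nt_n=D. \tag{7}$$

Now define the Gram matrix $H_{nk}=\operatorname{tr}(X_n^HX_k)$. It is non-zero and positive semidefinite, and condition 2 gives $\ker\Phi\subseteq\ker H$. Moreover,

$$|H_{nk}|=\big|\operatorname{tr}(P_n^HP_k\,Q_k^HQ_n)\big|\le\|P_n^HP_k\|_F\,\|Q_n^HQ_k\|_F.$$

By (7), $\sum_k\|P_n^HP_k\|_F^2=\sum_k\|Q_n^HQ_k\|_F^2=t_n$. The Cauchy-Schwarz inequality therefore yields

$$\sum_k|H_{nk}|\le t_n. \tag{8}$$

Condition 1 gives $t_n^2\le r\|X_n\|_F^2=rH_{nn}$. Consequently,

$$K^2r^2=D^2\le N\sum_nt_n^2\le Nr\operatorname{tr}H,$$

that is, $r\le N\operatorname{tr}H/K^2$. Together with (8) and $t_n^2\le rH_{nn}$, this proves (5).

The rows $h_n$ of $H$ annihilate $\ker\Phi$, so they lie in the row space of $\Phi$. In particular $\operatorname{rank}H\le M$, and hence $(\operatorname{tr}H)^2\le M\|H\|_F^2$. Summing (5) over $n$ gives

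$$\sum_n\|h_n\|_1^2\le\frac N{K^2}(\operatorname{tr}H)^2\le\frac{MN}{K^2}\sum_n\|h_n\|_2^2.$$

Some non-zero row therefore satisfies (6). $\square$

The ratio in (6) is the numerical sparsity of [5]. It never exceeds $N$, so (6) starts to restrict $\Phi$ at $K=\sqrt M$. This is where the block arrangements start to need a Vandermonde factor. For such a factor with nodes spread over the unit circle, a Fejér kernel supplies a concentrated vector in the row space. Theorem 2 shows that every linear arrangement requires a concentrated vector.

Note also that the proof uses only $\operatorname{rank}\mathcal Y(\varphi_n)\le r$ for all $n$ and $\operatorname{rank}\mathcal Y(\Phi s^0)\ge Kr$ for a single $s^0$. Theorem 2 and the lower bounds of Section 3 hold under this weaker hypothesis. They thus cover arrangements that have rank $r$ on each column but succeed only for typical supports of size $K$.

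## 3. COHERENCE AND ISOMETRY ANALYSIS

In this section the columns of $\Phi$ have unit norm. The coherence and the restricted isometry constants are

$$\mu(\Phi)=\max_{n\ne k}|\varphi_n^H\varphi_k|,\qquad \delta_S(\Phi)=\max_{|\Omega|\le S}\|\Phi_\Omega^H\Phi_\Omega-I\|,$$

where $\Phi_\Omega$ consists of the columns indexed by $\Omega$. Let $\sigma^2$ be the smallest eigenvalue of $\Phi\Phi^H$. We always have $\sigma^2\le N/M$, with equality exactly for tight frames. We call $\Phi$ *well conditioned* if $\sigma^2\ge N/(2M)$.

The quantity $\sigma$ must enter any trade-off. Indeed, append $2K-1$ Vandermonde rows with distinct nodes and a tiny weight to any matrix, and renormalize the columns. The result reveals orders up to $K$, while $\mu$ and $\delta_S$ change as little as we wish. The price is that $\sigma$ tends to zero.

For $0<k<N$, put

$$g(k)=\frac kM\cdot\frac{N-M}{N-k}.$$

**Theorem 3.** *(a) If $\Phi$ has unit-norm columns and reveals orders up to $K<N$, then*

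$$\mu(\Phi)\ge\frac{K(\sigma^2-1)}{N-K}. \tag{9}$$

*For a tight frame, this reads $\mu(\Phi)\ge g(K)$.*

*(b) If $2K-1\le M<N$, there is a unit-norm tight frame that reveals orders up to $K$ with $r=1$ and satisfies*

$$\mu(\Phi)\le g(2K-1)+2\sqrt{\frac{\ln(4N)}M}. \tag{10}$$

*Proof:* (a) Take $H$ from Theorem 2. By (5) and Cauchy-Schwarz,

$$\sum_{n,k}|H_{nk}|\le\frac{\sqrt{N\operatorname{tr}H}}K\sum_n\sqrt{H_{nn}}\le\frac NK\operatorname{tr}H.$$

Let $G=\Phi^H\Phi$. The range of $H$ lies in $(\ker\Phi)^\perp$, where all eigenvalues of $G$ are at least $\sigma^2$. Since $G$ has unit diagonal,

$$\sigma^2\operatorname{tr}H\le\operatorname{tr}(HG)\le\operatorname{tr}H+\mu\sum_{n\ne k}|H_{nk}|\le\Big(1+\mu\,\frac{N-K}K\Big)\operatorname{tr}H.$$

Dividing by $\operatorname{tr}H>0$ gives (9).

(b) Put $k=2K-1$ and $\omega=e^{2\pi\mathrm i/N}$. Let $\Lambda$ consist of $0,\dots,k-1$ together with $M-k$ elements drawn uniformly without replacement from $\{k,\dots,N-1\}$. The matrix

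$$\Phi=M^{-1/2}\,[\omega^{jn}]_{j\in\Lambda,\ 1\le n\le N}$$

is a unit-norm tight frame. The $K\times K$ Hankel matrix of its first $k$ measurements is $M^{-1/2}W\operatorname{diag}(s)W^T$, where $W$ is Vandermonde with distinct nodes. Hence (2) holds with $r=1$.

The off-diagonal entries of $\Phi^H\Phi$ are $M^{-1}\sum_{j\in\Lambda}\omega^{jd}$ with $1\le d<N$. The sum over all $N$ frequencies vanishes, so

$$\mathbb E\sum_{j\in\Lambda}\omega^{jd}=\Big(1-\frac{M-k}{N-k}\Big)\sum_{j=0}^{k-1}\omega^{jd}.$$

This has modulus at most $Mg(k)$.

We use Hoeffding's inequality for sampling without replacement [16]: a sum of at most $M$ samples from a population in $[-1,1]$ deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2M)}$. Apply it with $x^2=2M\ln(4N)$ to the real and imaginary parts for each $d$. The total failure probability is at most $(N-1)/N<1$. Hence some $\Lambda$ satisfies (10). $\square$

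For $N\ge2M$ we have $K/(2M)\le g(K)\le K/M$ and $g(2K-1)\le3g(K)$. The best coherence is therefore of order $K/M$ throughout $\sqrt{M\log N}\le K\le(M+1)/2$. For comparison, the coherence formula for overlapping blocks in [3, eq. (13)] gives about $p^{-1/2}$ for $N\gg M$, which is of order $\sqrt{K/M}$.

Coherence controls only pairs of columns. To treat larger sets, we use two results of Adamczak, Litvak, Pajor and Tomczak-Jaegermann, in the following special case of [17, Theorem 3.3] and [18, Theorem 1].

*There are absolute constants $C_0,p_0$ with the following property. Let $p_0\le p\le n$ and $1\le S\le p$. Let $x_1,\dots,x_n$ be independent copies of a centered random vector $x\in\mathbb R^p$ with $\mathbb E\,xx^T=I$ and $\|x\|_2=\sqrt p$. Assume $(\mathbb E|a^Tx|^t)^{1/t}\le t$ for all unit vectors $a$ and all $t\ge2$. Then $\Psi=p^{-1/2}[x_1,\dots,x_n]$ satisfies each of the following with probability at least $3/4$:*

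$$\delta_S(\Psi)\le C_0\sqrt{\frac Sp}\,\ln\frac{en}{S\sqrt{S/p}},\qquad \Big\|\frac pn\Psi\Psi^T-I\Big\|\le C_0\sqrt{\frac pn}. \tag{11}$$

The hypotheses hold for $x=u\otimes v$ with independent uniform $u,v\in\{\pm1\}^q$ and $p=q^2$. The moment bound follows from two applications of Khintchine's inequality. Fengler and Jung [19] have previously applied [17] to Khatri-Rao products.

**Theorem 4.** *Fix $0<\delta<1$. Let $K,S,N$ be positive integers with $S\le N$ and $K\sqrt S\le N$, and put $\lambda=\ln\big(eN/(K\sqrt S)\big)$. Let $M^*$ be the least number of rows of a well-conditioned matrix with $N$ unit-norm columns that reveals orders up to $K$ and has $\delta_S\le\delta$. Then*

$$\frac{K\sqrt S}8\le M^*\le C_\delta\big(K\sqrt S\,\lambda+S\lambda^2\big), \tag{12}$$

*where $C_\delta$ depends only on $\delta$. The upper bound is achieved with $r=1$.*

*Proof:* For the lower bound we may assume $N\ge8M$, since otherwise $M>N/8\ge K\sqrt S/8$. Then $\sigma^2\ge4$. Scale the vector in (6) so that $h=x^T\Phi$ with $\|x\|_2=1$. In particular, $\|h\|_2\ge\sigma$.

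The $S$ largest entries of $h$ have total energy at most $1+\delta\le2$. Every other entry therefore has modulus at most $\sqrt{2/S}$. Using (6),

$$\|h\|_2^2\le2+\sqrt{\frac2S}\,\|h\|_1\le\frac12\|h\|_2^2+\frac1K\sqrt{\frac{2MN}S}\,\|h\|_2.$$

It follows that

$$\sigma^2K^2S\le8MN. \tag{13}$$

With $\sigma^2\ge N/(2M)$ we obtain $M\ge K\sqrt S/4$.

For the upper bound, let $C_1$ be a large constant depending on $\delta$, and let $C_2$ be a large absolute constant. Choose

$$q=\lceil C_1\sqrt S\,\lambda\rceil,\qquad p=q^2,\qquad L=\lceil K/q\rceil,\qquad J=2L-1,\qquad M=Jp. \tag{14}$$

Then $Kq\le M\le2Kq+q^2$, so $M$ has the size claimed in (12).

If $N<C_2M$, the identity matrix $I_N$ already meets the bound. It reveals orders up to $K$ through $\mathcal Y(y)=W\operatorname{diag}(y)W^T$, where $W$ is a $K\times N$ Vandermonde matrix with distinct nodes.

Otherwise, divide the columns into $J$ groups of sizes $n_j\in\{\lfloor N/J\rfloor,\lceil N/J\rceil\}$. These satisfy

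$$\frac NM-1\le\frac{n_j}p\le\frac{2N}M\le e^\lambda.$$

For each group, choose a $p\times n_j$ matrix $\Psi_j$ with columns $(u\otimes v)/q$, $u,v\in\{\pm1\}^q$, for which both estimates in (11) hold. Put $\eta=S/p\le(C_1\lambda)^{-2}$. If $C_1$ and $C_2$ are large enough, then

$$\delta_S(\Psi_j)\le C_0\sqrt\eta\,\Big(1+\lambda+\tfrac32\ln\tfrac1\eta\Big)\le\frac\delta2,\qquad \Psi_j\Psi_j^T\succeq\frac{3N}{4M}\,I.$$

Give all columns of group $j$ the node $\zeta_j=e^{2\pi\mathrm ij/J}$ and set

$$\Phi=J^{-1/2}\big[c_J(\zeta_1)\otimes\Psi_1,\ \dots,\ c_J(\zeta_J)\otimes\Psi_J\big].$$

This matrix has the form (3). The vectors $J^{-1/2}c_J(\zeta_j)$ are orthonormal, so $\Phi$ is a unitary matrix times the block diagonal matrix with blocks $\Psi_j$. Hence $\delta_S(\Phi)\le\delta/2$ and $\sigma^2\ge3N/(4M)$.

By Theorem 1, arbitrarily small perturbations of the parameters $z_n,u_n,v_n$ give matrices that reveal orders up to $Lq\ge K$. Take a small enough one and normalize its columns. By continuity, it satisfies $\delta_S\le\delta$ and $\sigma^2\ge N/(2M)$. $\square$

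For $K\ge\sqrt S\,\lambda$, the two sides of (12) differ by a factor $O_\delta(\lambda)$. In the case $S=K$, we obtain $M^*=\Theta(K^{3/2})$ whenever $N/K^{3/2}\ge1$ stays bounded.

## 4. DISCUSSION

### 4.1. Choice of the parameters

In (14), the isometry order determines $q$, and the range of orders then determines $L$. Since $M\approx2Kq$ for large $L$, each additional order costs about $2\sqrt p$ measurements. With overlapping blocks it costs $p+1$. The next proposition shows that a small block advance cannot compensate for this.

**Proposition 1.** *Let $\Phi=C\diamond\Phi_0$ have unit-norm columns, where $\Phi_0$ has $p$ rows and $C$ is Vandermonde with $J=M/p$ rows and arbitrary complex nodes. If $N\ge1000M$, then $\delta_{60p}(\Phi)\ge1$.*

*Proof:* For $|z|\le1$, let $\ell\ge1$ be the largest power of two with $\ell\le\min\{J,1/(1-|z|)\}$. Then $\|c_J(z)\|_2^2<2\ell$, and $|z|^j\ge1/e$ for $0\le j<\ell$.

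Choose a $4\ell$-th root of unity $\omega$ whose argument is within $\pi/(4\ell)$ of that of $z$ (any root will do if $z=0$). Put

$$w=\ell^{-1/2}[1,\omega,\dots,\omega^{\ell-1},0,\dots,0]^T.$$

Each $(\bar\omega z)^j$ with $j<\ell$ has real part at least $1/(e\sqrt2)$. Therefore

$$\frac{|w^Hc_J(z)|^2}{\|c_J(z)\|_2^2}\ge\frac1{4e^2}>\frac1{30}.$$

Fewer than $8J$ vectors $w$ occur. Reversing the coordinates handles $|z|>1$, so $16J$ vectors suffice for all nodes.

Since $N/(16J)\ge60p$, one vector $w$ serves a set $\Omega$ of $60p$ columns. The matrix $(w^H\otimes I_p)\Phi_\Omega$ has $p$ rows and squared Frobenius norm at least $2p$. Thus $\|\Phi_\Omega\|^2\ge2$. $\square$

An overlapping arrangement has at most $M/p$ blocks. Consequently, when $p$ divides $M$ and $N\ge1000M$, every design of [3, 4] with $\delta_S<1$ satisfies

$$K\le\max\{\sqrt M,\ 60M/S\}.$$

For $S=K$, these designs need $M\ge K^2/60$. Theorem 4 lowers the exponent from $2$ to $3/2$, up to logarithms. It also shows that no arrangement satisfying (2) lowers it further for well-conditioned matrices.

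### 4.2. Unstructured measurement matrices

Unstructured matrices serve in [3] as a reference that does not permit order estimation from blocks. The balancing argument limits what they permit under any linear arrangement. No conditioning is assumed here.

**Theorem 5.** *Let $M\ge3$. The following hold for almost every $\Phi\in\mathbb C^{M\times N}$.*

*(a) If $N\ge2M$ and $\Phi$ reveals orders up to $K$, then $K<2\sqrt M$.*

*(b) If $t$ is an integer with $1\le t\le M/2$ and $N\ge4t\lceil M/t\rceil^2$, then $\Phi$ does not reveal orders up to $2t$. In particular, $K=2$ is impossible for $N\ge4M^2$.*

*(c) If $2\le N<M(M+1)/2$, then $\Phi$ reveals orders up to $2$, with $r=2^{M-1}$.*

*Proof:* For fixed $K,r,m,B$, the matrices $\Phi$ that admit an arrangement satisfying (2) form a constructible set, by Chevalley's theorem. A constructible set that misses a non-empty Euclidean open set has measure zero. There are countably many choices of $r,m,B$. For (a) and (b), it thus suffices to find such an open set for each choice. We may also discard surplus columns.

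(a) Take $N=2M$ and $K=\lceil2\sqrt M\rceil<N$. Let $F$ be the unitary DFT matrix. Then $[I,F]$ has $\sigma^2=2$ and $\mu=M^{-1/2}<K/(2M-K)$. Inequality (9) fails for this matrix and, after normalizing columns, for all nearby matrices.

(b) Divide the rows into $t$ non-empty groups of size at most $\lceil M/t\rceil$. By Bertrand's postulate, there is an odd prime $\ell$ with $\lceil M/t\rceil<\ell<2\lceil M/t\rceil$. Put $\omega=e^{2\pi\mathrm i/\ell}$ and label the rows within each group by distinct residues $j$ modulo $\ell$.

For each group and each $(a,b)\in\mathbb Z_\ell^2$, form a column with entries $\omega^{aj+bj^2}$ on that group and zeros elsewhere. This gives a matrix $\Phi^0$ with $t\ell^2\le N$ columns. Suppose that $\Phi^0$ is a limit of matrices $\Phi$ that reveal orders up to $2t$ with the same $r$, and put $D=2tr$.

For each such $\Phi$, suitable submatrices of its arrangement give $D\times D$ matrices $Y_1,\dots,Y_M$ and a vector $y$ with

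$$\operatorname{rank}\sum_j\Phi_{jn}Y_j\le r\quad\text{for all }n,\qquad\Big|\det\sum_jy_jY_j\Big|=1.$$

Keep $y$ fixed and minimize $\sum_j\|Y_j\|_F^2$ subject to these conditions. As in the proof of Theorem 2, multiplying by $e^{\tau T}$ from either side and differentiating shows that $\sum_jY_jY_j^H$ and $\sum_jY_j^HY_j$ are multiples of the identity. After rescaling,

$$\sum_jY_jY_j^H=\sum_jY_j^HY_j=I_D. \tag{15}$$

The tuples satisfying (15) form a compact set. Passing to a limit, we obtain a tuple that satisfies (15) and the rank conditions for $\Phi^0$.

Some group $\Gamma$ has $\alpha=\sum_{j\in\Gamma}\|Y_j\|_F^2\ge D/t=2r$. Let $Z=\sum_{j\in\Gamma}\omega^{aj+bj^2}Y_j$ with $(a,b)$ uniformly distributed. Then $\operatorname{rank}Z\le r$ and $\mathbb E\operatorname{tr}ZZ^H=\alpha$.

The fourth moment is computed as for non-commutative $\Lambda(4)$ sets [20]. Modulo an odd prime, the sum and the sum of squares determine an unordered pair. With all sums taken over $\Gamma$, this gives

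$$\mathbb E\|ZZ^H\|_F^2=\Big\|\sum_jY_jY_j^H\Big\|_F^2+\Big\|\sum_jY_j^HY_j\Big\|_F^2-\sum_j\|Y_jY_j^H\|_F^2<2\alpha.$$

The inequality holds because the first two matrices have trace $\alpha$ and, by (15), eigenvalues in $[0,1]$, while the subtracted term is positive. On the other hand, $(\operatorname{tr}ZZ^H)^2\le r\|ZZ^H\|_F^2$. Taking expectations gives $\alpha^2<2r\alpha$, which contradicts $\alpha\ge2r$.

(c) It suffices to treat $N=M(M+1)/2-1$. Choose $N$ points successively on a smooth quadric, which is irreducible since $M\ge3$. At each step, some other quadric contains the earlier points. Choose the next point off that quadric and off the tangent hyperplanes at the earlier points. The resulting points impose independent conditions on quadratic forms, and the smooth quadric contains no line joining two of them.

The quadratic form $f$ through $N$ points, computed by cofactors, depends polynomially on the points. The configuration just constructed therefore shows that, for almost every $\Phi$,

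$$f(\varphi_n)=0,\qquad f(\varphi_n+\varphi_k)\ne0\quad(n\ne k).$$

Let $\mathcal Y(y)$ be left multiplication by $y$ on the Clifford algebra of $f$. This algebra has dimension $2^M$, and $\mathcal Y(y)^2=f(y)I$. Since

$$f(s_n\varphi_n+s_k\varphi_k)=s_ns_k\,f(\varphi_n+\varphi_k),$$

the rank is $2^M$ at order two. At order one the square vanishes, so the rank is at most $2^{M-1}$. Subadditivity of the rank forces equality. $\square$

Parts (b) and (c) locate the threshold for $K=2$ at $N$ of order $M^2$.

### 4.3. Scope of the results

The lower bounds concern the coherence and the two-sided isometry constants of the whole matrix $\Phi$. They do not exclude recovery from fewer measurements by a decoder that reweights or discards rows. They also do not cover nonlinear arrangements, or rank rules that fail the weaker hypothesis stated after Theorem 2.

Our designs guarantee the exact rank in the absence of noise. We do not bound the smallest non-zero singular value of $\mathcal Y(y)$, and the perturbation in Theorem 4 may leave it small.

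## 5. NUMERICAL EXAMPLE

We evaluate the formulas for $M=256$ and $N=1000$, the dimensions used in [3]. The table compares the upper bound $\lfloor(M+p)/(p+1)\rfloor$ for block arrangements with the range from Theorem 1.

| $p$ | Range of blocks, at most | $(q,L)$ | Rows used by (3) | Range of (4) |
|---|---|---|---|---|
| 1 | 128 | (1, 128) | 255 | 128 |
| 4 | 52 | (2, 32) | 252 | 64 |
| 9 | 26 | (3, 14) | 243 | 42 |
| 16 | 16 | (4, 8) | 240 | 32 |

For a unit-norm tight frame of size $256\times1000$, the Welch bound on the coherence is about $0.054$. By Theorem 3, revealing orders up to $32$, $64$ or $128$ requires a coherence of at least $0.096$, $0.198$ or $0.426$, respectively, whichever linear arrangement is used.

## 6. CONCLUSIONS

We have studied noise-free sparsity order estimation under arbitrary linear arrangements whose rank is proportional to the order. Any range beyond $\sqrt M$ forces a concentrated vector into the row space of the sensing matrix. For unit-norm tight frames with $N\ge2M$ and $\sqrt{M\log N}\le K\le(M+1)/2$, this determines the best coherence up to a constant factor. For well-conditioned matrices with $N\ge K^{3/2}$, a range and an isometry order of $K$ cost $K^{3/2}$ measurements up to logarithms, and a block Hankel arrangement achieves this.

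The logarithmic gap in (12) remains open. So does the exact range of unstructured matrices when $N$ lies between order $M$ and order $M^2$.
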